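# Which variables are distorted? Covariate adjusted regression without independence

Claude

*Autonomous unpublished manuscript*

## Abstract

Covariate adjusted regression recovers a regression among variables that are observed only after distortion by a confounder. The usual theory requires a list of the distorted variables, an additive or multiplicative form for the distortions, and independence between the confounder and the latent versions of the distorted predictors. We remove all three requirements. Any variable may undergo an unknown increasing distortion that is continuous in the confounder and has no effect on average. The predictors must have full support, but may otherwise depend on the confounder in any way. The conditional distribution of the response given the predictors is nonparametric, continuous and free of the confounder. We determine exactly what is identified. Under a nondegeneracy condition, satisfied by strictly monotone regressions and by analytic ones that involve every predictor, the undetectable distortions form a Lie group whose dimension is at most the number of predictors. Piecewise, and on suitable scales, they are additive and multiplicative. Among strictly monotone regressions, the linear model is the only one attaining this dimension, up to marginal transformations, and a generic smooth one is fully identified. Under smoothness and regularity conditions, a least squares estimator recovers every identified distortion at a polynomial rate. For predictor distortions this rate is minimax when the regression is smooth enough.

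### Keywords

Distortion; Identifiability; Lie groups; Measurement error; Minimax rate; Transformation models

## 1 Introduction

Many biomedical measurements are affected by a covariate, such as body mass index, that is not itself under study. Covariate adjusted regression (CAR; Şentürk and Müller, 2005, 2006) treats the recorded response and predictors as distorted versions of latent variables,

$$\tilde Y=\psi(U)Y,\qquad \tilde W_r=\phi_r(U)W_r,\quad r=1,\ldots,p.$$

Here $U$ is the observed confounder, and $\psi$ and $\phi_r$ are unknown functions with mean one. The target is the regression of $Y$ on $W$. The latent variables are assumed independent of $U$, so every association between a measurement and $U$ is attributed to distortion.

This is unsuitable for predictors such as age or skin fold thickness, whose association with body mass index is real. Şentürk and Nguyen (2009) therefore introduced partial CAR (PCAR), in which each predictor is declared either distorted, with a latent version independent of $U$, or undistorted and free to depend on $U$. They argue that this declaration has to be made on substantive grounds, because the observed predictor is associated with $U$ in both cases. They also list direct estimation of the distortions as an open problem.

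Behind their discussion lies a general question. When the distribution of a measurement changes with $U$, can the data tell whether the quantity has changed or only its measurement? For one variable taken alone they cannot. However, a real change in a predictor is passed on to the response, and a distortion is not. The goal of this paper is to determine how much this difference reveals. We allow every variable an unknown increasing distortion and every predictor a real dependence on $U$, both at once. From PCAR we retain that $U$ does not enter the latent regression and that distortions vanish on average. We also assume continuity and full support.

The main result is that very few distortions can pass for real changes. Suppose the regression is nondegenerate in the sense of Section 3. Then the undetectable distortions form a Lie group of dimension at most $p$, and after a change of scale they act piecewise by addition and multiplication (Theorems 1 and 2). Thus the two forms of distortion that the CAR literature adopts as models are, in this sense, the only ones that can be hidden. No differentiability is needed. Among strictly monotone regressions, the linear model with independent errors is the unique worst case up to marginal transformations, while for a generic smooth regression everything is identified. An analogous bound holds when $U$ also acts directly on the response without changing its odds ratios with the predictors (Theorem 3). Under the regularity conditions of Section 7, the identified distortions can be estimated with no loss from ill-posedness (Theorems 4 and 5).

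Section 2 gives the model and Section 3 the identification results. The estimator is described in Section 4 and its rates in Section 5. Section 6 applies the theory to linear regression. Proofs are in Section 7, with three lemmas in the Appendix, and Section 8 discusses limitations.

Other work on CAR has relaxed the form of the regression (Cui et al., 2009; Delaigle, Hall and Zhou, 2016) or combined additive and multiplicative distortions (Zhang, 2019). It keeps the independence assumption and takes the distorted variables as given. Unknown monotone transformations of the response are studied by Horowitz (1996), Chiappori, Komunjer and Kristensen (2015) and Breunig and Martin (2021), with correctly measured predictors. Härdle and Marron (1990) match regression curves across groups through parametric transformations. Our invariance assumption is that of Peters, Bühlmann and Meinshausen (2016), imposed on latent variables.

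The principle that a latent structure is identified up to the symmetries of its mechanism is known; see Ahuja, Hartford and Bengio (2022) and, for counterfactual maps, Braun, Daoud and Peña (2026). Theorem 2 is an instance of it. What is new here is the determination of the possible symmetries and the stability estimate that leads to rates. The closest precedent for the classification is the theorem of Narens (1981) and Alper (1987) on scale types. It concerns a single ordered set whose automorphisms are assumed to be transitive and determined by finitely many values. We assume neither property.

## 2 Covariate adjusted regression with unknown distortions

Let $X=(X_0,\ldots,X_p)=(Y,W)$ collect the latent response and predictors, and let $U$ take values in $\mathcal U=[0,1]^d$. We observe independent copies of $(\tilde X,U)=(\tilde Y,\tilde W,U)$, where

$$\tilde X_r=g_r(X_r,U),\qquad r=0,\ldots,p. \tag{1}$$

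The latent regression does not involve the confounder,

$$\mathrm{pr}(Y\le y\mid W,U)=F(y,W), \tag{2}$$

and there is no distortion on average,

$$E\{g_r(x,U)\}=x\qquad\text{for all real }x. \tag{3}$$

We make three standing assumptions.

- Each $g_r$ is continuous, and each $g_r(\cdot,u)$ is an increasing homeomorphism of $\mathbb R$.
- $F$ is continuous, and each $F(\cdot,w)$ is a strictly increasing distribution function.
- The support of $(W,U)$ is $\mathbb R^p\times\mathcal U$. Its distribution is otherwise arbitrary.

Variable $r$ is *undistorted* if $g_r(x,u)\equiv x$. Apart from the support assumptions, PCAR with positive distorting functions is the special case in which $F$ is a linear model and $g_r(x,u)$ equals $\phi_r(u)x$ or $x$ according to a known list.

Let $\mathcal H$ be the group of maps $a(x)=(a_0(x_0),\ldots,a_p(x_p))$ whose components are increasing homeomorphisms of $\mathbb R$, with the topology of locally uniform convergence. Products denote composition. We write $g_u\in\mathcal H$ for the map with components $g_r(\cdot,u)$; the subscripts $u$ and $v$ always denote levels of $U$. The conditional distribution function of $\tilde Y$ given $\tilde W$ and $U=u$ is

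$$G_u=F\circ g_u^{-1}. \tag{4}$$

The data determine $G_u$, and the problem is to separate its two factors.

## 3 Identifiability

For a continuous function $\Phi$ on $\mathbb R^N$, define $\mathcal H$ in the same way with $N$ coordinates and put

$$\mathcal G(\Phi)=\{a\in\mathcal H:\Phi\circ a=\Phi\}.$$

Let $\mathcal G^0(\Phi)$ be the set of elements joined to the identity by a path in $\mathcal G(\Phi)$. When $\Phi=F$ we write $\mathcal G$ and $\mathcal G^0$.

Call $\Phi$ *nondegenerate* if there is a nonempty open set $O$ such that, along every axis-parallel line meeting $O$, $\Phi$ is constant on no interval. This holds if $\Phi$ is strictly monotone in each argument. It also holds if $\Phi$ is real analytic and depends on each argument. Some such condition is needed: if $F$ ignores a predictor over an interval, then every rescaling of that interval belongs to $\mathcal G$.

### Theorem 1

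*Let $\Phi:\mathbb R^N\to\mathbb R$ be continuous and nondegenerate.*

*(a) $\mathcal G(\Phi)$ is a Lie group of dimension at most $N-1$.*

*(b) Each coordinate axis is the disjoint union of a closed set, which $\mathcal G^0(\Phi)$ fixes pointwise, and open intervals, which it preserves. For each such interval $I$ of the $r$th axis there is an increasing homeomorphism $T:I\to\mathbb R$ with*

$$T\{a_r(t)\}=\lambda(a)T(t)+\mu(a),\qquad t\in I,\ a\in\mathcal G^0(\Phi), \tag{5}$$

*where $\lambda(a)>0$ and $\mu(a)$ do not depend on $t$.*

*(c) Let $\Phi=F$ be strictly monotone in each argument. Then $\dim\mathcal G=p$ if and only if*

$$T_0(Y)=\sum_{r=1}^p\gamma_rT_r(W_r)+e$$

*for increasing homeomorphisms $T_r$ of $\mathbb R$, nonzero constants $\gamma_r$ and an error $e$ independent of $W$.*

Both terms in (5) are needed. The model $Y=W_1+\exp(W_2)e$ with normal $e$ is invariant under the noncommutative group $(y,w_1,w_2)\mapsto(\lambda y+\mu,\lambda w_1+\mu,w_2+\log\lambda)$. The next theorem shows that $\mathcal G^0$ describes exactly what the data leave open.

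### Theorem 2

*Under the assumptions of Section 2, the pairs $(F',g')$ that satisfy these assumptions and can generate the same distribution of $(\tilde X,U)$ as $(F,g)$ are exactly*

$$g'_u=g_ua_ub,\qquad F'=F\circ b,\qquad b^{-1}=E(g_Ua_U), \tag{6}$$

*where $u\mapsto a_u$ is any continuous map into $\mathcal G^0$. Consequently:*

*(a) The distortion $g_r$ is identified if and only if $\mathcal G^0$ fixes the $r$th axis pointwise. If $\mathcal G^0$ is trivial, then $F$ and all distortions are identified, and so is the set of distorted variables.*

*(b) The distribution of the data is compatible with variable $r$ being undistorted if and only if, for some such map, the $r$th component of $g_ua_u$ is a function $c$ that does not depend on $u$. If $F$ is nondegenerate, this forces $\tilde X_r=c(X_r)$ on the closed set of Theorem 1(b), and on each of its intervals*

$$T\{c^{-1}(\tilde X_r)\}=\phi(U)\,T(X_r)+\phi_a(U)$$

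*for some functions $\phi>0$ and $\phi_a$.*

So a distortion that is not of this form on any scale is detected under every nondegenerate regression.

Usually there is no ambiguity at all. For differentiable $F$, an *infinitesimal symmetry* is a $C^1$ vector field $\xi=(\xi_0(x_0),\ldots,\xi_p(x_p))$ with

$$L\xi:=\sum_{r=0}^p\xi_r(x_r)\,\partial_rF(x)=0\quad\text{on }\mathbb R^{p+1}.$$

### Proposition 1

*Consider the $C^2$ conditional distribution functions $F$ whose first partial derivatives never vanish, with the topology of $C^2$ convergence on compact sets. On an open dense subset, $\mathcal G^0$ is trivial and zero is the only infinitesimal symmetry.*

Assumption (2) can be weakened to allow a direct effect of the confounder. Suppose that the conditional density of $Y$ given $(W,U)=(w,u)$ is positive, continuous in $(y,w,u)$, and proportional as a function of $y$ to

$$f(y,w)\exp\{\ell(y,u)\}, \tag{7}$$

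with $f$ and $\ell$ unknown and continuous. Suppose also that $\partial g_0/\partial y$ is positive and continuous. For $x=(y,w)$ and $x'=(y',w')$, define the odds ratio

$$\Omega(x,x')=\frac{f(y,w)f(y',w')}{f(y,w')f(y',w)}.$$

### Theorem 3

*Replace (2) by (7), and let $\Omega$ be nondegenerate on $\mathbb R^{2p+2}$. Then $\{a\in\mathcal H:\Omega(ax,ax')\equiv\Omega(x,x')\}$ is a Lie group of dimension at most $2p+1$, and its identity component has the form in Theorem 1(b). Two such models with the same distribution of the data satisfy $g'_u=g_ua_ub$, with $a_u$ in this component and $b^{-1}=E(g_Ua_U)$.*

The condition on $\Omega$ holds if $f$ is analytic and $\partial_0\partial_r\log f\not\equiv0$ for each $r\ge1$. We return to model (2) for the rest of the paper.

## 4 Estimation procedure

Fix $s>1$ and $\Lambda>1$. Let $\mathcal D$ be the class of distortions with $\Lambda^{-1}\le\partial g_r/\partial x\le\Lambda$ such that, for every $R\ge1$, the function $g_r(x,u)-x$ has Hölder $C^s$ norm at most $\Lambda(1+R)$ on $[-R,R]\times\mathcal U$. Members of $\mathcal D$ need not satisfy (3).

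Let $\mathcal F$ be a class of $\Lambda$-Lipschitz conditional distribution functions whose $\epsilon$-entropy in the norm $\|f\|_*=\sup e^{-|x|}|f|$ is $O(\epsilon^{-\kappa})$. For a class bounded in $C^\beta(\mathbb R^{p+1})$ one may take $\kappa=(p+1)/\beta$. Put

$$\epsilon_n=n^{-s/(2s+d+1)}+n^{-1/(2+\kappa)}.$$

Take $n$ even. The estimator has two steps, each using half of the sample. The first fits (4) by least squares. With $\omega(x)=\exp(-|x|^2)$, let $(\check F,\check g)$ minimize

$$\sum_{i\le n/2}\int\Big[1(\tilde Y_i\le y)-F'\{(g'_{U_i})^{-1}(y,\tilde W_i)\}\Big]^2\omega(y,\tilde W_i)\,dy \tag{8}$$

over $F'$ and $g'$ in minimal $\epsilon_n$-nets of $\mathcal F$ and $\mathcal D$ for $\|\cdot\|_*$. The second step imposes (3) by averaging:

$$\bar g=\frac2n\sum_{i>n/2}\check g_{U_i},\qquad \hat g_u=\check g_u\bar g^{-1},\qquad \hat F=\check F\circ\bar g^{-1}. \tag{9}$$

The map $g_vg_u^{-1}$ converts a measurement taken at level $u$ into the one that would have been taken at level $v$. The adjusted value $\hat g_u^{-1}(\tilde x)$ is the average of the estimated conversions of $\tilde x$ over the levels in the sample. Neither step uses knowledge of $\mathcal G$ or of which variables are distorted.

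## 5 Asymptotic properties

Let $B_R=[-R,R]^{p+1}$. For a function on $B_R$, $\|\cdot\|_R$ is the $L^2$ norm. For a coordinatewise map $\xi$, put $\|\xi\|_R^2=\sum_r\int_{-R}^R\xi_r^2$.

Conditions (C1)–(C3) are stated in Section 7. They bound the design density, place $(F,g)$ in $\mathcal F\times\mathcal D$, and require that each variable affect $F$ at each of its values and that infinitesimal symmetries generate global flows. Condition (C3) holds on the open dense set of Proposition 1 and for the smooth linear models of Section 6.

### Theorem 4

*Assume (1)–(3) and (C1)–(C3), and fix $F$ and $R$. There is a constant $C$, not depending on $n$, $g$ or the design, such that:*

*(a) The conversion maps are recovered up to $\mathcal G^0$:*

$$E\iint\inf_{a\in\mathcal G^0}\big\|\check g_v\check g_u^{-1}-g_v\,a\,g_u^{-1}\big\|_R^2\,du\,dv\le C\epsilon_n^2 .$$

*(b) For every $r$ such that $g_r$ is identified,*

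$$E\int_{\mathcal U}\int_{-R}^R\{\hat g_r(x,u)-g_r(x,u)\}^2\,dx\,du\le C\epsilon_n^2 .$$

*(c) If $\mathcal G^0$ is trivial, then $E\|\hat F-F\|_R^2\le C\epsilon_n^2$.*

### Theorem 5

*Fix $r\ge1$. Suppose that the Hellinger distance between $F(\cdot,w)$ and $F(\cdot,w')$ is at most a constant times $|w_r-w'_r|$ whenever $w$ and $w'$ differ only in their $r$th coordinates and these lie in $[0,1]$. Let $U$ be uniform and independent of $\tilde W$, and let $\tilde W$ have a fixed positive continuous density with bounded marginals. Then, for some $c>0$,*

$$\inf_{\hat g_r}\ \sup_g\ E\int_{\mathcal U}\int_0^1(\hat g_r-g_r)^2\,dx\,du\ge c\,n^{-2s/(2s+d+1)},$$

*where $g$ ranges over the members of $\mathcal D$ satisfying (3). This holds even if $F$ and all other distortions are known.*

When $\kappa\le(d+1)/s$, the two bounds agree for identified predictor distortions. Under these conditions, not knowing the regression or the other distortions has no effect on the rate.

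**Remark.** Let $\lambda_n\to0$ with $\lambda_n/\epsilon_n\to\infty$. Declare an identified variable distorted when the $L^2([-R,R]\times\mathcal U)$ norm of $\hat g_r(x,u)-x$ exceeds $\lambda_n$. By Theorem 4(b) and Markov's inequality, with probability tending to one this rule selects exactly the identified variables that are distorted somewhere on $[-R,R]$.

## 6 Application to linear regression

Consider

$$Y=\gamma_0+\gamma^{\mathrm T}W+\sigma(W)e, \tag{10}$$

where $\gamma_1,\ldots,\gamma_p$ are nonzero and $\sigma$ is positive and continuous. The error $e$ is independent of $(W,U)$, has mean zero, and has a continuous, strictly increasing distribution function $H$. The distortions are still arbitrary increasing maps as in Section 2.

### Corollary 1

*In model (10):*

*(a) $\mathcal G^0$ consists of the translations $(y,w)\mapsto(y+\gamma^{\mathrm T}c,w+c)$ for which $\sigma$ is constant in the direction $c$. If there is no such direction $c\ne0$, then $F$ and all distortions are identified.*

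*(b) The slopes are always identified: every observationally equivalent model with a linear conditional mean has the same $\gamma$.*

*(c) A nonconstant multiplicative distortion of a variable is never compatible with that variable being undistorted. If $\sigma$ is constant, an additive distortion always is.*

*(d) If $H$ and $\sigma$ are $C^2$ and $H'>0$, then (C3) holds.*

Part (c) answers the question raised for PCAR. When the slopes are nonzero, the data decide whether a predictor is multiplicatively distorted. With constant error variance they cannot decide whether it is additively distorted. For an example in which everything is identified and Theorems 4 and 5 give matching rates, take normal $e$, $\sigma(w)=2-\exp(-|w|^2)$, and $\mathcal F$ bounded in $C^\beta$ with $\beta$ large.

**Remark.** With constant error variance and positive multiplicative distortions there is a direct formula, which does not need full support. Suppose $\mathrm{var}(W\mid U=u)$ is nonsingular. Let $\beta_r(u)$ and $S(u)$ be the slopes and the residual standard deviation in the regression of $\tilde Y$ on $\tilde W$ at level $u$. Then $\beta_r=\gamma_r\psi/\phi_r$ and $S$ is proportional to $\psi$. Hence $\phi_r$ is proportional to $S/\beta_r$, and

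$$\gamma_r=E\{S(U)\}\big/E\{S(U)/\beta_r(U)\},$$

whether or not predictor $r$ is distorted.

## 7 Proofs of the main results

The following technical conditions are used for Theorem 4.

- (C1) The density of $(\tilde W,U)$ is at least $\pi_0(w)$, for a fixed positive continuous function $\pi_0$. The density of $U$ is at most $\Lambda$.
- (C2) $g\in\mathcal D$ and $F\in\mathcal F$.
- (C3) $F$ is $C^2$. There is an $R_0$ such that, for each $r$ and each real $t$, we have $\partial_rF(x)\ne0$ at some $x$ with $x_r=t$ and all other coordinates in $[-R_0,R_0]$. The flow of every infinitesimal symmetry is defined for all times.

We write $(t,x_{-r})$ for $x$ with its $r$th coordinate replaced by $t$, and id for the identity map. We use two classical results.

1. A locally compact group with no nontrivial compact subgroup is a Lie group. This is immediate from the Gleason–Yamabe theorem (Tao, 2014).
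2. After its kernel is divided out, a continuous transitive action of a connected Lie group on an open interval is topologically conjugate to one of three actions: the translations of $\mathbb R$; the increasing affine maps of $\mathbb R$; or the universal cover of $\mathrm{PSL}(2,\mathbb R)$ acting on the universal cover of the projective line. This is Lie's classification (Ghys, 2001, Section 4.1).

### Proof of Theorem 1

In this proof $\mathcal G=\mathcal G(\Phi)$, a closed subgroup of the metrizable group $\mathcal H$. Fix $x\in O$.

(a) By Lemma 1, only the identity fixes a point of $O$. By the same lemma, the elements that map $x$ into a small closed ball around $x$ form a compact neighborhood of the identity. So $\mathcal G$ is locally compact.

If $a_r(t)\ne t$, the iterates under $a_r$ of the two points $t$ and $a_r(t)$ either diverge or have the same limit. No subsequence of the powers of $a$ then converges in $\mathcal H$. Hence $\mathcal G$ has no nontrivial compact subgroup, and it is a Lie group.

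The map $a\mapsto a(x)$ is continuous and injective. If $\dim\mathcal G\ge N$, invariance of domain shows that its image contains a neighborhood of $x$. Then $\Phi$ is constant near $x$, a contradiction.

(b) An orbit of $\mathcal G^0$ on an axis is connected and homogeneous, so it is a point or an open interval. The fixed points form a closed set. By Lie's classification, it suffices to exclude the projective action on an interval.

Suppose that it occurs. The Lie algebra of $\mathcal G$ then maps onto $\mathfrak{sl}(2,\mathbb R)$, so by Levi's theorem it contains a subalgebra $\mathfrak s$ isomorphic to $\mathfrak{sl}(2,\mathbb R)$. Choose a hyperbolic element $\zeta\in\mathfrak s$, that is, one for which $\mathrm{ad}\,\zeta$ has a nonzero real eigenvalue on $\mathfrak s$. Consider the flow $\exp(\tau\zeta)$ on any interval orbit of any axis. Since $\mathfrak s$ is simple, there are two cases.

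- The algebra $\mathfrak s$ acts trivially on the interval.
- The action is projective and $\zeta$ maps to a hyperbolic element. Its flow has fixed points on the projective line, and their lifts accumulate at both ends of the interval.

In either case each trajectory is bounded. Being monotone, it has a finite limit as $\tau\to\infty$.

The flow is nontrivial, so it moves $x$, and hence some coordinate $x_r$. All $t$ near $x_r$ lie on the trajectory of $x_r$. Therefore $\exp(\tau\zeta)(t,x_{-r})$ converges to a point $x^\infty$ that does not depend on $t$. Invariance and continuity give $\Phi(t,x_{-r})=\Phi(x^\infty)$ for all $t$ near $x_r$, contradicting nondegeneracy.

(c) In the stated model, the translations on the scales $T_r$ that preserve $T_0(y)-\sum\gamma_rT_r(w_r)$ form a subgroup of dimension $p$.

Conversely, let $\dim\mathcal G=p$. We may take $O=\mathbb R^{p+1}$, so the action is free. The level set $M=\{F=1/2\}$ is the graph of the conditional median, a connected $p$-dimensional manifold. By invariance of domain, the orbits of $\mathcal G^0$ in $M$ are open, so $\mathcal G^0$ is transitive on $M$. Each predictor axis is therefore a single orbit. If a point $y$ of the response axis were fixed, $F(y,\cdot)$ would be constant. So that axis is also a single orbit. Thus (5) holds on each whole axis, with a scale $T_r$ and a homomorphism $\lambda_r$.

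Fix $r$. Let $z\ne z'$ be points of $M$ that differ only in coordinates $r$ and $j$, and let $a\in\mathcal G^0$ map $z$ to $z'$. Suppose $a_r(t)=t$ for some $t$. Then $a$ can change only the $j$th coordinate of $(t,z_{-r})$, so by strict monotonicity it fixes that point. This contradicts freeness. Hence $a_r$ has no fixed point, and $\lambda_r(a)=1$.

By strict monotonicity, $M$ is locally a graph over the coordinates other than $r$. Any two nearby points of $M$ are therefore joined by at most $p$ steps of this kind. So the kernel of $\lambda_r$ has open orbits in $M$ and is transitive. By freeness it is all of $\mathcal G^0$.

On the scales $T_r$, the group $\mathcal G^0$ is thus a hyperplane of translations. The hyperplane contains no coordinate axis, because $F$ is strictly monotone. Hence $F$ is a function of $T_0(y)-\sum\gamma_rT_r(w_r)$ with all $\gamma_r\ne0$.

### Proof of Theorem 2

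The function $G_u(x)$ is continuous in $(x,u)$, and $(\tilde W,U)$ has full support. So the distribution of the data determines $G_u(x)$ everywhere. For an equivalent model, (4) gives $F\circ k_u=F'$ with $k_u=g_u^{-1}g'_u$. Fix $u_0$, and put $b=k_{u_0}$ and $a_u=k_ub^{-1}$. Then $F\circ a_u=F$, the map $u\mapsto a_u$ is continuous, and $a_{u_0}=\mathrm{id}$. Since $\mathcal U$ is path connected, $a_u\in\mathcal G^0$. Condition (3) for $g'$ gives the formula for $b$.

Conversely, let $u\mapsto a_u$ be given. The components of $E(g_Ua_U)$ are continuous and strictly increasing, and they are onto because $\mathcal U$ is compact. So (6) defines $b$ and $g'$, and $g'$ satisfies (3). Put $X'=(g'_U)^{-1}\tilde X$. The conditional distribution function of $Y'$ given $W'$ and $U=u$ is $G_u\circ g'_u=F\circ b$, and $(W',U)$ has full support. This is an equivalent model.

If $\mathcal G^0$ fixes the $r$th axis, then (3) gives $b_r=\mathrm{id}$, so $g'_r=g_r$. Otherwise, a path in $\mathcal G^0$ provides a map $a_u$ whose $r$th component varies with $u$. Then $g'_r\ne g_r$, since equality would make that component equal to $b_r^{-1}$ for all $u$. This proves (a).

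Finally, $g'_r(x,u)\equiv x$ exactly when the $r$th component of $g_ua_u$ equals its own mean for all $u$, that is, when it does not depend on $u$. Applying (5) to $a_u^{-1}$ completes (b).

### Proof of Proposition 1

Let $Q(\tau,w)$ be the conditional quantile function, and fix distinct levels $\tau_0,\ldots,\tau_p$. Define $J:\mathbb R^p\to\mathbb R^p$ by

$$J_j(w)=\log|\partial_1F\{Q(\tau_j,w),w\}|-\log|\partial_1F\{Q(\tau_0,w),w\}|.$$

We show that nonsingularity of the Jacobian $DJ(0)$ implies both conclusions.

For $a\in\mathcal G$, the implicit function theorem shows that $a_1$ is $C^1$, with $\partial_1F(ax)\,a_1'(w_1)=\partial_1F(x)$. Since $a$ preserves the level sets of $F$, it preserves $J$. The point $w=0$ is isolated in its level set of $J$, so $\mathcal G^0$ fixes it. Then $\mathcal G^0$ fixes every point $(y,0)$, and it is trivial by Lemma 1.

For an infinitesimal symmetry, differentiating $L\xi=0$ in $w_1$ gives $\xi\cdot\nabla\log|\partial_1F|=-\xi_1'(w_1)$, which does not depend on $y$. Since $\xi$ is tangent to the level sets of $F$, the vector $(\xi_1(0),\ldots,\xi_p(0))$ lies in the kernel of $DJ(0)$ and so vanishes. The equation $L\xi=0$ on the line $w=0$ now gives $\xi_0\equiv0$. On the coordinate axes it then gives $\xi_r\equiv0$.

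Nonsingularity of $DJ(0)$ is an open condition. To see that it is dense, let $x^j=(Q(\tau_j,0),0)$. For $j\ge1$, take smooth functions $\chi_j$ with disjoint compact supports avoiding $x^0$, with $\chi_j=1$ near $x^j$. Add $\sum_j\chi_j(x)\,w_1\,c_j^{\mathrm T}w$ to $F$. For small vectors $c_j$ the result stays in the class, and its values and gradients at the points $x^j$ are unchanged. Row $j$ of $DJ(0)$ changes by $(2c_{j1},c_{j2},\ldots,c_{jp})/\partial_1F(x^j)$. Almost every choice therefore makes $DJ(0)$ nonsingular.

### Proof of Theorem 3

The group in question is the closed subgroup of $\mathcal G(\Omega)$ that acts in the same way on $x$ and $x'$. Theorem 1 with $N=2p+2$ gives the first assertion.

The conditional density of $\tilde Y$ given $(\tilde W,U)$ is continuous, so the data determine it. Its odds ratio at level $u$ is $\Omega(g_u^{-1}x,g_u^{-1}x')$, because the normalizing constant, the factor $e^\ell$ and the Jacobian all cancel. The first paragraph of the proof of Theorem 2 now applies with $\Omega$ in place of $F$.

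### Proof of Theorem 4

Put $\check G_u=\check F\circ\check g_u^{-1}$ and $\Delta_u=\check G_u-G_u$. Conditionally on the sample, define

$$\rho^2=E\int\Delta_U(y,\tilde W)^2\,\omega(y,\tilde W)\,dy,$$

where $(\tilde W,U)$ is a new observation.

*Step 1: error of the fit.* Apply the entropy bound for Hölder balls (van der Vaart and Wellner, 1996, Theorem 2.7.1) on each strip $[j,j+1]\times\mathcal U$, with accuracy $\epsilon e^{|j|-1}$. Summing over $j$ shows that $\mathcal D$ has entropy $O(\epsilon^{-(d+1)/s})$. So the number $K$ of candidates in (8) satisfies $\log K\le Cn\epsilon_n^2$.

By the Lipschitz bounds, the candidate nearest to $(F,g)$ approximates $G_u(x)$ to within $C\epsilon_ne^{C|x|}$. Its value of $\rho^2$ is at most $C\epsilon_n^2$.

For any candidate, subtract from a summand of (8) its value at the truth. The difference is bounded, has mean $\rho^2$, and has second moment at most $C\rho^2$ by the Cauchy–Schwarz inequality. By Bernstein's inequality, with probability at least $1-2e^{-t}$, the sample mean of these differences is within $\rho^2/2+C(\log K+t)/n$ of $\rho^2$ for all candidates at once. Comparing the minimizer with the nearest candidate and integrating over $t$ gives

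$$E\rho^2\le C\epsilon_n^2. \tag{11}$$

*Step 2: approximate symmetries.* Let $k_{uv}=g_v^{-1}\check g_v\check g_u^{-1}g_u$. Since $\check G_v\circ\check g_v=\check F=\check G_u\circ\check g_u$,

$$F\circ k_{uv}-F=\Delta_u\circ g_u-\Delta_v\circ\check g_v\check g_u^{-1}g_u .$$

All the maps involved are uniformly bi-Lipschitz and bounded at the origin, and $\omega\pi_0$ is bounded below on compact sets. A change of variables gives, for every $R$,

$$\iint\|F\circ k_{uv}-F\|_R^2\,du\,dv\le C_R\,\rho^2. \tag{12}$$

*Step 3: localization.* Take $R$ large, and let $\eta$ be as in Lemma 3. We claim that there is a $\rho_0>0$ with the following property. If $\rho\le\rho_0$, then for all $u$ and $v$ there is a $\Lambda^4$-bi-Lipschitz $a^*\in\mathcal G^0$ such that $(a^*)^{-1}k_{uv}$ is within $\eta$ of the identity on $B_R$.

Otherwise there is a sequence of counterexamples with $\rho\to0$. By the Arzelà–Ascoli theorem we may assume that $g$ and $\check g$ converge locally uniformly along it, and that the offending levels converge to some $(u^*,v^*)$. By (12) and continuity, the limiting maps $k_{uv}$ preserve $F$ for all $u$ and $v$. They depend continuously on $(u,v)$, and $k_{uu}=\mathrm{id}$, so they lie in $\mathcal G^0$. The choice $a^*=k_{u^*v^*}$ then works for all late terms of the sequence, a contradiction.

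If $\rho\le\rho_0$, apply Lemma 3 to $(a^*)^{-1}k_{uv}$ and compose with $a^*$. This gives

$$\inf_{a\in\mathcal G^0}\|k_{uv}-a\|_R\le C\|F\circ k_{uv}-F\|_R.$$

If $\rho>\rho_0$, the left side is bounded by a constant. In both cases, by (12),

$$\iint\inf_{a\in\mathcal G^0}\|k_{uv}-a\|_R^2\,du\,dv\le C\rho^2.$$

Since $\check g_v\check g_u^{-1}=g_vk_{uv}g_u^{-1}$ and $R$ is arbitrarily large, (a) follows from (11).

*Step 4: normalization.* If $g_r$ is identified, then $a_r=\mathrm{id}$ for all $a\in\mathcal G^0$. So (a) bounds the $r$th component of $\check g_v\check g_u^{-1}-g_vg_u^{-1}$. By (9) and (3),

$$\hat g_u^{-1}=\frac2n\sum_{i>n/2}\check g_{U_i}\check g_u^{-1},\qquad g_u^{-1}=E(g_Ug_u^{-1}).$$

Given the first half of the sample, the average has variance $O(1/n)$ on compact sets. Its integrated squared bias in coordinate $r$ is controlled by (a), because $U$ has a bounded density. This proves the bound in (b) for the inverse maps, on every compact set. It transfers to $\hat g_r$ because

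$$|\hat g_r(x,u)-g_r(x,u)|\le\Lambda^2\big|(\hat g_u^{-1}-g_u^{-1})_r\{g_r(x,u)\}\big|.$$

For (c), note that for every $u$,

$$\hat F-F=\Delta_u\circ\hat g_u+(G_u\circ\hat g_u-G_u\circ g_u).$$

Integrate the square over $B_R\times\mathcal U$, and use (11), part (b) and the Lipschitz bound on $G_u$.

### Proof of Theorem 5

Divide $[0,1]\times\mathcal U$ into cubes of side $\delta$ with lower corners $z_j$. Let $\varphi\not\equiv0$ be smooth and supported inside the unit cube, with $\int\varphi(x,u)\,du=0$ for every $x$. For $\nu_j\in\{0,1\}$, put

$$g_r(x,u)=x+c_0\delta^s\sum_j\nu_j\,\varphi[\{(x,u)-z_j\}/\delta],$$

and leave the other variables undistorted. For small $c_0$ these distortions belong to $\mathcal D$ and satisfy (3). Define the latent predictors by inverting the distortion, so that $(\tilde W,U)$ has the prescribed distribution.

Changing $\nu_j$ alters the conditional distribution of $\tilde Y$ only when $(\tilde W_r,U)$ lies in cube $j$, and then by $O(\delta^s)$ in Hellinger distance. The squared Hellinger distance between the two samples is therefore $O(n\delta^{2s+d+1})$. The same change contributes a constant multiple of $\delta^{2s+d+1}$ to the squared $L^2$ distance between the distortions. Take $\delta$ to be a small multiple of $n^{-1/(2s+d+1)}$ with $1/\delta$ an integer. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) bounds the risk below by a constant times $\delta^{2s}$.

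### Proof of Corollary 1

Let $m(w)=\gamma_0+\gamma^{\mathrm T}w$, and write $aw$ for the action of $a$ on the predictors. The identity $F\circ a=F$ says that

$$a_0\{m(w)+\sigma(w)q\}=m(aw)+\sigma(aw)q\quad\text{for all real }q.$$

Hence $a_0(y)=\lambda y+\mu$, with $\sigma(aw)=\lambda\sigma(w)$ and $m(aw)=\lambda m(w)+\mu$. As the slopes are nonzero, $aw=\lambda w+c$. If $\lambda\ne1$, this map has a fixed point, and $\sigma$ would vanish there. So $\lambda=1$, the vector $c$ is a period of $\sigma$, and $\mu=\gamma^{\mathrm T}c$. Every such translation preserves $F$. The periods form a closed subgroup of $\mathbb R^p$, whose identity component is the space of directions in which $\sigma$ is constant. This proves (a).

In (6), the translations $a_u$ are bounded by some constant $A$, since $\mathcal U$ is compact. Monotonicity and (3) give $x-A\le b_r^{-1}(x)\le x+A$. The conditional mean under $F\circ b$ therefore differs from $m$ by a bounded function, which proves (b).

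By Theorem 2(b), variable $r$ can be taken as undistorted exactly when $g_r\{x+c_r(u),u\}$ is free of $u$ for some continuous choice of translations in $\mathcal G^0$. This is impossible for $g_r=\phi(u)x$ with nonconstant $\phi$. For $g_r=x+\phi_a(u)$ and constant $\sigma$, take $c_r=-\phi_a$. This proves (c).

With $q=\{y-m(w)\}/\sigma(w)$, we have $\partial_0F=H'(q)/\sigma$ and $\partial_rF=-H'(q)(\gamma_r+q\,\partial_r\sigma)/\sigma$. Neither vanishes on an interval of $y$, so $R_0=1$ works in (C3). The equation $L\xi=0$ reads

$$\xi_0(m+\sigma q)=\sum_{r\ge1}\xi_r(w_r)(\gamma_r+q\,\partial_r\sigma).$$

So $\xi_0$ is affine, and setting $q=0$ shows that each $\xi_r$ is affine. Affine fields have flows defined for all times, which proves (d).

## 8 Discussion

The list of distorted variables, which PCAR takes as an input, can be learned from the data except for distortions described by the group $\mathcal G^0$. For nondegenerate regressions this group is finite dimensional and piecewise affine. Subject knowledge is needed only to resolve this remaining ambiguity, which in the linear model (10) amounts to a shift of each variable at each level of the confounder.

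Several limitations should be noted. We assume full support, whereas Şentürk and Nguyen (2009) work with bounded predictors; only the remark in Section 6 covers that case. The exclusion of projective distortions is a global argument, and it fails on restricted domains, as the cross-ratio of four predictors on disjoint intervals shows. If $U$ takes finitely many values, as with assay batches, the proof of Theorem 2 goes through with $\mathcal G$ in place of $\mathcal G^0$, and we have not classified the discrete part of $\mathcal G$.

On the statistical side, the constant in Theorem 4 depends on $F$. Optimality is proved only for predictor distortions with $\kappa\le(d+1)/s$. Corollary 1(b) uses the behavior of the distortions at infinity and carries no rate. The estimator minimizes over nets and is not intended as an algorithm, and no numerical study is reported. A practical implementation, and root-$n$ inference for the slopes under nonlinear distortions, remain open.

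## Appendix

### Lemma 1

*Let $\Phi$ be continuous and nondegenerate, with open set $O$. Suppose $x,x'\in O$, $a^{(n)}\in\mathcal G(\Phi)$ and $a^{(n)}(x)\to x'$. Then a subsequence of $a^{(n)}$ converges in $\mathcal G(\Phi)$. If $x'=x$, the whole sequence converges to the identity. In particular, only the identity fixes a point of $O$.*

**Proof.** Fix $r$, and put $P(t)=\Phi(t,x_{-r})$ and $P'(t)=\Phi(t,x'_{-r})$. Neither function is constant on any interval.

Parametrize the graph of $a_r^{(n)}$ as $(\alpha_n(z),\beta_n(z))$ with $\alpha_n(z)+\beta_n(z)=z$ for $z\in\mathbb R$. The functions $\alpha_n$ and $\beta_n$ are increasing and 1-Lipschitz, and the graph passes through $(x_r,a_r^{(n)}(x_r))$. Along a subsequence they converge locally uniformly to nondecreasing functions $\alpha$ and $\beta$ with $\alpha(z)+\beta(z)=z$. Invariance gives

$$\Phi\{\beta_n(z),a^{(n)}(x)_{-r}\}=P\{\alpha_n(z)\},$$

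and hence $P'\circ\beta=P\circ\alpha$.

If $\alpha$ were constant on an interval, $\beta$ would increase strictly there and $P'$ would be constant on an interval. So $\alpha$ is strictly increasing, and by symmetry so is $\beta$. Thus $c=\beta\circ\alpha^{-1}$ is an increasing homeomorphism between open intervals $I$ and $I'$, with $c(x_r)=x_r'$. By monotonicity, $a_r^{(n)}\to c$ locally uniformly on $I$, and the inverses converge to $c^{-1}$ locally uniformly on $I'$.

Suppose first that $x'=x$. Then $c$ fixes $x_r$ and $P\circ c=P$. If $c$ is not the identity, then, after replacing $c$ by $c^{-1}$ if necessary, there is a $t$ with $c(t)$ strictly between $x_r$ and $t$. Under iteration of $c$, all points between $c(t)$ and $t$ converge to one finite limit. So $P$ is constant between $c(t)$ and $t$, a contradiction. Hence $\alpha=\beta$, which gives $\alpha(z)=z/2$ and $I=\mathbb R$. This holds for every $r$ and along a subsequence of any subsequence, so $a^{(n)}\to\mathrm{id}$.

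For general $x'$, choose a subsequence that works for all $r$. The inverses converge uniformly near $x'$, so $(a^{(m)})^{-1}a^{(n)}(x)\to x$ as $m,n\to\infty$. By the case just proved, $(a^{(m)})^{-1}a^{(n)}\to\mathrm{id}$. Fixing a large $m$ shows that $a_r^{(n)}(t)$ is bounded in $n$ for each $t$.

If $I$ had a finite endpoint $t$, then $c$ would be unbounded near $t$, because $\alpha+\beta$ is unbounded. By monotonicity $a_r^{(n)}(t)$ would diverge. So $I=\mathbb R$. The same argument for the inverses gives $I'=\mathbb R$. The subsequence therefore converges in $\mathcal H$, and its limit preserves $\Phi$.

The last assertion follows by taking a constant sequence. ∎

The next lemma uses the closed-range argument familiar from additive models (Breiman and Friedman, 1985). Lemma 3 is an analogue of the geometric rigidity estimate of Friesecke, James and Müller (2002), although that result is not used.

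### Lemma 2

*Assume (C3). The infinitesimal symmetries form a finite-dimensional space $\mathfrak g$. For every sufficiently large $R$, restriction to $B_R$ is injective on $\mathfrak g$, and there is a $c>0$ such that $\|L\xi\|_R\ge c\|\xi\|_R$ for all $\xi\in(L^2[-R,R])^{p+1}$ orthogonal to $\mathfrak g$.*

**Proof.** For $R\ge R_0$, regard $L$ as an operator from $(L^2[-R,R])^{p+1}$ to $L^2(B_R)$. Then

$$(L^*L\xi)_r(t)=A_r(t)\xi_r(t)+\sum_{j\ne r}\int_{-R}^RA_{rj}(t,t')\,\xi_j(t')\,dt'.$$

Here $A_r$ and $A_{rj}$ are the integrals of $(\partial_rF)^2$ and $\partial_rF\,\partial_jF$ over the remaining coordinates. They are $C^1$, and $A_r>0$ on $[-R,R]$ by (C3). So $L^*L$ is an invertible operator plus a compact one. Its null space $N_R$ is finite dimensional, and $L$ is bounded below on the orthogonal complement of $N_R$. The display also shows that elements of $N_R$ are $C^1$.

Let $R'>R$, and suppose that $\xi\in N_{R'}$ vanishes on $B_R$. At the points supplied by (C3), the equation $L\xi=0$ reads $\xi_r(t)\partial_rF(x)=0$, so $\xi=0$. Restriction from $N_{R'}$ to $N_R$ is thus injective. The dimension of $N_R$ is therefore nonincreasing in $R$ and eventually constant. From that point on the restrictions are bijective, and $N_R$ is the restriction of $\mathfrak g$. ∎

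### Lemma 3

*Assume (C3). For every sufficiently large $R$ there are $\eta,C>0$ such that every $k\in\mathcal H$ with $\sup_{B_R}|k(x)-x|\le\eta$ satisfies*

$$\inf_{a\in\mathcal G^0}\|k-a\|_R\le C\|F\circ k-F\|_R .$$

**Proof.** Let $\xi^1,\ldots,\xi^q$ be a basis of $\mathfrak g$ that is orthonormal for $\|\cdot\|_R$. Let $a^\theta$ be the time-one flow of $\sum_j\theta_j\xi^j$. By (C3), $a^\theta\in\mathcal G^0$; if $q=0$, take $a^\theta=\mathrm{id}$. Uniformly on $B_R$, for $|\theta|\le1$ and $\eta\le1$,

$$a^\theta k(x)-x=\sum_j\theta_j\xi^j(x)+O(|\theta|^2+\eta).$$

Put $\Psi_j(\theta)=\langle a^\theta k-\mathrm{id},\xi^j\rangle$. Then $|\theta-\Psi(\theta)|\le C_1(|\theta|^2+\eta)$. For small $\eta$, the continuous map $\theta\mapsto\theta-\Psi(\theta)$ sends the ball of radius $2C_1\eta$ into itself. By Brouwer's theorem, $\Psi(\theta)=0$ for some $\theta$ in this ball.

For this $\theta$, the field $z=a^\theta k-\mathrm{id}$ is orthogonal to $\mathfrak g$ and is $O(\eta)$ uniformly on $B_R$. Since $F\circ k=F\circ a^\theta k$, Taylor's theorem gives

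$$F\circ k-F=Lz+O\Big(\eta\sum_r|z_r|\Big)\quad\text{on }B_R.$$

By Lemma 2, $\|F\circ k-F\|_R\ge(c/2)\|z\|_R$ when $\eta$ is small. Finally, $(a^\theta)^{-1}$ is Lipschitz on $B_{R+1}$ uniformly in $|\theta|\le1$, so $\|k-(a^\theta)^{-1}\|_R\le C\|z\|_R$. ∎
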